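\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\usepackage[margin=1.05in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Hy}{\mathscr{H}}
\newcommand{\Cf}{\mathscr{C}}
\newcommand{\eps}{\varepsilon}
\newcommand{\nm}{n_{\max}}

\begin{document}

\title{{\bf Uniformly Efficient Multistage Hypothesis Tests:\\ Existence and Sharp Constants}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we determine when one sequential test can nearly match the smallest average sample number attainable at each parameter value separately. The observations are i.i.d.\ from any Hellinger-separable model, and the hypotheses are countably many sets, which may overlap. We prove that minimax average sample numbers stay within a constant factor of the largest pointwise optimum at half the risk, for all testing problems, if and only if the model can be estimated at the root-$n$ rate in Hellinger distance. If the model also has finite Hellinger dimension and a fixed-sample test of half the risk exists, then one bounded multistage test is everywhere within a factor $1+\eps$ and an additive constant of the pointwise optimum at a smaller risk. The risks differ by a factor of the order of the logarithm of the maximum sample size. At equal risks that are small relative to this factor, and for $m$ exclusive hypotheses, the leading constant is $2$ outside the indifference zone and $3-1/m$ inside it. Neither constant can be reduced. For exclusive hypotheses about independent one-parameter exponential families, likelihood ratio confidence sets and the inclusion principle attain the factor $1+\eps$ with a polylogarithmic loss in risk.
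\end{abstract}

\tableofcontents

\section{Introduction}

A sequential test is chosen before the parameter is known, but its cost is paid at the true parameter. Let $X_1,X_2,\ldots$ be i.i.d.\ with distribution $P_\theta$, $\theta\in\Theta$, on an arbitrary sample space. A {\it testing problem} is a finite or countable list of hypotheses
\[
\Hy_i:\ \theta\in\Theta_i,\qquad \Theta_i\subseteq\Theta .
\]
A {\it test} consists of a possibly randomized stopping time $N\in\{1,2,\ldots,\infty\}$ and, if $N<\infty$, the index $D$ of the accepted hypothesis. We say that the test {\it has risk} $\delta$ if
\begin{equation}\label{risk}
P_\theta\{N<\infty,\ \theta\notin\Theta_D\}\le\delta\qquad\text{for all }\theta\in\Theta .
\end{equation}
The sets $\Theta_i$ may overlap, so estimation with prescribed precision is included. A problem with at least two hypotheses is called {\it exclusive} if each $\theta$ belongs either to exactly one $\Theta_i$ or to all of them. The points of the second kind form the {\it indifference zone}. The best average sample number (ASN) at a given point is
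\begin{equation}\label{nstar}
n^*(\theta,\delta)=\inf\{\E_\theta N:\ (N,D)\text{ has risk }\delta\}.
\end{equation}
A test in this infimum must satisfy (\ref{risk}) everywhere. It may, however, be designed for the single point $\theta$, and it need not stop at other points.

Chen \cite{Chen} sought tests of arbitrarily many exclusive composite hypotheses with finitely many stages, a bounded sample number, guaranteed risks, and a small ASN throughout the parameter space. He obtained the first three properties from the {\it inclusion principle}, which stops sampling when a confidence sequence is included in one of the permitted conclusions. Efficiency was pursued by numerical tuning, and no comparison with (\ref{nstar}) was proved. The question behind his fourth aim is whether any single test can come close to $n^*(\theta,\delta)$ at all $\theta$.

For a model of two distributions, the theorem of Wald and Wolfowitz \cite{WW} gives a positive answer. For composite hypotheses there is an extensive theory, developed by Chernoff \cite{Chernoff}, Schwarz \cite{Schwarz}, Kiefer and Sacks \cite{KS}, Lai \cite{Lai} and others; see \cite{Tart} for a recent account. This theory leaves three gaps. First, its optimality statements are asymptotic and rely on regularity of the likelihood ratios. For general hypotheses, Degenne and Serr\'e \cite{DS} show that even the optimal rate can differ from the classical Kullback--Leibler bound. Second, the closest nonasymptotic results, such as \cite{CGLQW,GK}, concern Gaussian or one-parameter exponential families and are measured against that bound. Third, we know of no description of the models in which uniform efficiency is possible at all.

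In this paper, we compare tests directly with (\ref{nstar}), at finite sample sizes and for hypotheses of arbitrary shape. Our results are as follows. i) Uniform efficiency up to a constant factor, in the minimax sense and for all testing problems, is equivalent to root-$n$ estimability in Hellinger distance. ii) If the model also has finite dimension, then a bounded multistage test attains the factor $1+\eps$ at every point, up to an additive constant and a logarithmic loss in risk. iii) At equal small risks, the best universal constants for $m$ exclusive hypotheses in such models are $2$ and $3-1/m$. iv) For exclusive hypotheses, the inclusion principle is nearly optimal in products of one-parameter exponential families, although it can lose a factor of order $\ln(1/\delta)$ in other root-$n$ estimable models.

The idea of estimating the parameter from a pilot sample and then applying a test designed for the estimate goes back at least to \cite{KS}. It appears as exploration followed by verification in \cite{Karnin,CGLQW}. Hellinger nets and metric dimension come from Le Cam \cite{LeCam} and Birg\'e \cite{Birge}.

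Section 2 characterizes the models that admit uniformly efficient tests. Section 3 treats finite-dimensional models and the sharp constants. Section 4 is devoted to the inclusion principle, and Section 5 concludes. The proofs are collected in the Appendices.

We shall use the following notation. The Hellinger metric is defined by
\[
h^2(\theta,\vartheta)=1-\int\sqrt{dP_\theta\,dP_\vartheta}\in[0,1].
\]
Distinct parameters have distinct distributions, and $(\Theta,h)$ is always assumed to be separable. Balls are closed and have their centers in $\Theta$. For $n$ observations the Hellinger affinity is $(1-h^2)^n$, and the total variation distance is at most $h\sqrt{2n}$. We write $x\wedge y=\min\{x,y\}$ and $x_+=\max\{x,0\}$. The letter $C$ denotes an absolute constant which may change from line to line, and $C_\kappa$ may depend on $\kappa$. Separate runs of a randomized procedure use independent randomization.

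\section{Existence of Uniformly Efficient Tests}

In this section, we shall show that uniform efficiency in testing is governed by the rate of estimation.

\subsection{Estimability and Dimension}

The model is {\it root-$n$ estimable} with constant $b\ge1$ if, for every $k\ge1$, there is a possibly randomized estimator $\widehat\theta_k$, based on $k$ observations and taking countably many values in $\Theta$, such that
\begin{equation}\label{est}
P_\theta\{k\,h^2(\widehat\theta_k,\theta)\le b\}\ge\tfrac34\qquad\text{for all }\theta\in\Theta .
\end{equation}
Let $d\ge1$ and $r_0\in(0,1]$. The model has {\it dimension $d$ up to radius $r_0$} if every ball of radius $r\le r_0$ can be covered by $2^d$ balls of radius $r/2$.

We shall use the following theorem of Le Cam \cite{LeCam} and Birg\'e \cite{Birge}. If the model has dimension $d$ up to radius $1$, then there are estimators with finite range such that $k\,\E_\theta h^2(\widehat\theta_k,\theta)\le Cd$ for all $k$ and $\theta$. Hence (\ref{est}) holds with $b=Cd$.

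The Bernoulli, Poisson, gamma scale and normal families, the last with both parameters unknown, have both properties on their full parameter spaces for a suitable $r_0$. Indeed, their small Hellinger balls are uniformly bi-Lipschitz to subsets of a line or a plane, and the usual estimators satisfy (\ref{est}) after discretization. Finite products inherit both properties. The i.i.d.\ models of \cite{Chen} are therefore covered. H\"older classes of densities, on the other hand, are not root-$n$ estimable \cite{Birge}.

\subsection{A Necessary and Sufficient Condition}

Root-$n$ estimability alone yields a test that adapts to every parameter value.

\begin{theorem}\label{Tadapt}
Suppose that the model is root-$n$ estimable with constant $b$. For every testing problem, every $\delta\in(0,1)$ and every integer $n_0\ge1$, there is a test of risk $\delta$ such that
\[
\E_\theta N\le C\,b\,\bar n(\theta)\,\ln\ln\frac{16\,\bar n(\theta)}{n_0}\qquad\text{for all }\theta\in\Theta,
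\]
where $\bar n(\theta)=\max\{n_0,\ n^*(\theta,\delta/2)\}$.
\end{theorem}

See Appendix \ref{Aadapt} for a proof. For exclusive problems and $\delta\le1/6$, Lemma \ref{Lrepeat} gives $n^*(\theta,\delta/2)\le3n^*(\theta,\delta)$, so the comparison also holds at equal risks.

The iterated logarithm cannot be removed. In testing the sign of a normal mean with known variance, one has $n^*(\theta,\delta/2)=O(\theta^{-2})$ as $\theta\to0$. Farrell \cite{Farrell} proved that every test of risk $\delta<1/2$ satisfies $\limsup_{\theta\to0}\theta^2\,\E_\theta N/\ln\ln|\theta|^{-1}>0$.

The iterated logarithm does disappear when the largest ASN over a set is compared with the largest pointwise optimum. For two hypotheses, this is the comparison between the Kiefer--Weiss problem \cite{KW} and its modified, pointwise version \cite{Lorden}. In this form the result has a converse.

\begin{theorem}\label{Tchar}
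The following statements are equivalent.

(I) The model is root-$n$ estimable.

(II) There is a constant $\Gamma$ such that, for every testing problem, every $\delta\in(0,1)$ and every nonempty $T\subseteq\Theta$, some test of risk $\delta$ satisfies
\[
\sup_{\theta\in T}\E_\theta N\le\Gamma\sup_{\theta\in T}n^*(\theta,\delta/2).
\]

(III) There are constants $\Gamma\ge1$ and $\gamma\in(0,1/16]$ such that, for every testing problem and every nonempty $T\subseteq\Theta$, some test of risk $1/8$ satisfies $\sup_{\theta\in T}\E_\theta N\le\Gamma\sup_{\theta\in T}n^*(\theta,\gamma)$.

Statement (I) implies (II) with $\Gamma=Cb$, and (III) implies (I) with $b=C\,\Gamma^2\ln^2(1/\gamma)$. Moreover, suppose that the Kullback--Leibler divergence satisfies $\mathrm{KL}(P_\theta,P_\vartheta)\le Bh^2(\theta,\vartheta)$ for some $B$ and all $\theta,\vartheta$. Then (I)--(III) are also equivalent to each of the following.

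(IV) Statement (III) holds for exclusive problems with finitely many hypotheses.

(V) The model has finite dimension up to radius $1$.
\end{theorem}

See Appendix \ref{Achar} for a proof. The converse uses uniform efficiency twice. The first use turns tests between two points into a test of one point against all distant points. Such a test can verify a guess of the parameter, and the second use turns verification into estimation.

\section{Bounded Multistage Tests in Finite-Dimensional Models}

In this section, we shall show that finite dimension removes the model from the leading constant.

\subsection{General Result}

Given $\eps\in(0,1/2]$ and a maximum sample size $\nm$, define the sample sizes of the stages by
\begin{equation}\label{grid}
n_1=1,\qquad n_{\ell+1}=\min\{\nm,\ \lfloor(1+\eps)(n_\ell+1)\rfloor\},
\end{equation}
until $n_s=\nm$. Before the last step, $n_\ell+1$ grows by a factor of at least $1+\eps$, so that $s\le C\eps^{-1}\ln(2\nm)$. Rounding an integer in $[1,\nm]$ up to the next stage multiplies it by at most $1+\eps$.

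\begin{theorem}\label{Tfine}
Suppose that the model is root-$n$ estimable with constant $b$ and has dimension $d$ up to radius $r_0$. For $\eps\in(0,1/2]$, define
\[
K=\Big(\frac{2b}{\eps}\Big)^{Cd},\qquad
A=\begin{cases}0&\text{if }r_0=1,\\ C\,b\,r_0^{-2}\ln(2b/\eps)&\text{if }r_0<1.\end{cases}
\]
Consider any testing problem that has a fixed-sample test of size $\nm$ and risk $\delta/2$. Then there is a test of risk $\delta$, with at most $C\eps^{-1}\ln(2\nm)$ predetermined stages and with $N\le\nm$, such that
\[
\E_\theta N\le(1+\eps)\;n^*\Big(\theta,\ \frac{\delta}{K\ln(2\nm)}\Big)+A\qquad\text{for all }\theta\in\Theta .
\]
\end{theorem}

See Appendix \ref{Afine} for a proof. The constants do not depend on $\delta$, on the number of hypotheses, or on their shapes. One may take for $\nm$ the least maximum sample size of any bounded test of risk $\delta/2$. The proofs of Theorems \ref{Tadapt} and \ref{Tfine} bound the error probability at one parameter value at a time. They therefore remain valid when $\delta$ is a function of $\theta$, which covers the unequal risks $\delta_i$ of \cite{Chen}.

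\subsection{Comparison at Equal Risks}

Suppose that the classical relation $n^*(\theta,\delta)\sim\ln(1/\delta)/I(\theta)$ holds as $\delta\to0$, with $0<I(\theta)<\infty$, and that $\ln\ln\nm=o(\ln(1/\delta))$. Then the change of risk in Theorem \ref{Tfine} is negligible at $\theta$. In general it is not negligible, because one observation can carry all the evidence that is required. The worst case can be determined exactly.

\begin{theorem}\label{Tsharp}
The following statements hold true.

(I) In Theorem \ref{Tfine}, suppose that the problem is exclusive with $m$ hypotheses, $2\le m\le\infty$, and that $3K\delta\ln(2\nm)\le1$. Then
\begin{align*}
\E_\theta N&\le(1+\eps)\big(3-\tfrac1m\big)\,n^*(\theta,\delta)+A&&\text{for all }\theta,\\
\E_\theta N&\le(1+\eps)(2+2\delta)\,n^*(\theta,\delta)+A&&\text{for $\theta$ outside the indifference zone.}
\end{align*}

(II) For every integer $m\ge2$ and every $\eta\in(0,1)$ there is an integer $Q$ with the following property. For each sufficiently small $\delta$, there are a model of at most $Q$ distributions and an exclusive problem with $m$ hypotheses such that every test of risk $\delta$ satisfies
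\[
\E_\theta N\ge\frac{3-1/m-\eta}{\delta}\qquad\text{at some $\theta$ with }n^*(\theta,\delta)\le\frac1\delta .
\]
The problem has a fixed-sample test of risk $\delta/2$ and size at most $\delta^{-2}$.

(III) Statement (II) holds with $2-\eta$ in place of $3-1/m-\eta$ for problems with two hypotheses and an empty indifference zone.
\end{theorem}

See Appendix \ref{Asharp} for a proof. A model of at most $Q$ distributions has $r_0=1$, with $b$ and $d$ bounded in terms of $Q$. For fixed $\eps$ and small $\delta$, the examples in (II) and (III) thus satisfy the assumptions of (I). Hence $3-1/m$ and $2$ are the best constants that are valid for all such models.

\section{Efficiency of the Inclusion Principle}

The preceding tests are assembled from nearly optimal tests for individual points, which need not be easy to compute. The inclusion principle offers an explicit alternative. One fixes confidence sets $\Cf_n$, stops when $\Cf_n\subseteq\Theta_i$ for some $i$, and accepts the first such $\Hy_i$. We shall ask whether one sequence of sets can serve for all hypotheses.

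\subsection{Independent Exponential Families}

Suppose that each observation has $\kappa$ independent coordinates, and that the $\nu$-th coordinate has density $\exp(\theta_\nu x-\psi_\nu(\theta_\nu))$ with respect to some measure on the line. Let $\Theta$ be a product of open intervals of natural parameters. No compactness is assumed. This is the i.i.d.\ exponential family case of the formulation with $\kappa$ processes in \cite{Chen}. It includes comparisons of proportions, Poisson rates and exponential lifetimes through arbitrary functions of the parameters. With $L_n$ denoting the likelihood of $n$ observations, define
\[
\Cf_n=\Big\{\vartheta\in\Theta:\ \sup_{\theta'\in\Theta}L_n(\theta')<\lambda L_n(\vartheta)\Big\}.
\]

\begin{theorem}\label{Tincl}
In this model, consider any exclusive problem that has a fixed-sample test of size $\nm$ and risk $\delta/2$. Let the stages be given by (\ref{grid}), and let $\lambda\ge e$ satisfy $e\,2^{\kappa+1}s(\ln\lambda)^{\kappa-1}\le\delta\lambda$. Apply the inclusion principle to $\Cf_{n_\ell}$ for $\ell<s$, and apply the fixed-sample test at the last stage. Then the resulting test has risk $\delta$, and
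\[
\E_\theta N\le(1+2\eps)\,n^*(\theta,\gamma)\quad\text{for all }\theta\in\Theta,\qquad\text{where }\gamma=\frac1\lambda\Big(\frac{\eps}{2\ln\lambda}\Big)^{C_\kappa}.
\]
\end{theorem}

See Appendix \ref{Aincl} for a proof. One may take $\lambda\le C_\kappa(s/\delta)\ln^{\kappa-1}(2s/\delta)$. Then $\delta/\gamma$ is at most $\ln(2\nm)$ times a polynomial in $1/\eps$ and $\ln(2s/\delta)$.

Coverage bounds for these sets are known; see \cite[Theorem 4]{Chen} and \cite{KK}. Large deviation optimality of likelihood ratio tests goes back to Hoeffding \cite{Hoeffding} and Brown \cite{Brown}. The new assertion is the finite-sample comparison with every competing test, with constants that depend only on $\kappa$. Its main ingredient is Lemma \ref{Lnet}, by which any set of parameters can be represented by polylogarithmically many of its own points.

\subsection{A Limitation}

In general root-$n$ estimable models, the inclusion principle cannot replace the construction of Theorem \ref{Tadapt} if the confidence sets are chosen without reference to the hypotheses.

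\begin{theorem}\label{Tfail}
For every $\delta\in(0,1/16]$ there is a finite model, root-$n$ estimable with $b=2$, with the following property. Let $\Cf_n$ be any sets based on the first $n$ observations such that $P_\theta\{\theta\notin\Cf_n\text{ for some }n\}\le\delta$ for all $\theta$. Then there is an exclusive problem with two hypotheses for which some test of risk $\delta$ has ASN at most $3$ everywhere, whereas the inclusion principle has ASN at least $\frac12\log_2\frac1{8\delta}$ at some point.
\end{theorem}

See Appendix \ref{Afail} for a proof.

\section{Conclusion}

In this paper, we have shown that a separable i.i.d.\ model admits uniformly efficient tests for all problems, in the sense of Theorem \ref{Tchar}, exactly when it is root-$n$ estimable. With finite dimension, the four aims of \cite{Chen} can be met together, and the worst-case price of not knowing the parameter at equal small risks is $2$ outside the indifference zone and $3-1/m$ inside it. Two questions remain open. First, we have located the best constant $\Gamma$ only between the orders $\sqrt b$ and $b$. Second, without the Kullback--Leibler condition our converse uses overlapping hypotheses, and we do not know whether exclusive ones suffice.

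\appendix

\section{Preliminary Results}

The first lemma is the median device of Nemirovski and Yudin \cite{NY}.

\begin{lemma}\label{Lboost}
Assume (\ref{est}), and let $\eta\in(0,1/2]$ and $g=\lceil8\ln(1/\eta)\rceil$. From $gk$ observations one can compute an estimator with countable range which is within distance $3\sqrt{b/k}$ of $\theta$ with $P_\theta$-probability at least $1-\eta$, for every $\theta$.
\end{lemma}

\begin{proof}
Put $\rho=\sqrt{b/k}$ and compute $\widehat\theta_k$ on $g$ disjoint blocks. Return the first estimate that is within $2\rho$ of more than half of the estimates, or the first estimate if there is none. By Hoeffding's inequality, more than half of the estimates are within $\rho$ of $\theta$, except with probability $e^{-g/8}\le\eta$. In that case a qualifying estimate exists, and it is within $2\rho$ of an estimate which is within $\rho$ of $\theta$.
\end{proof}

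Fix a testing problem, a risk $\gamma$, an integer horizon $t$ and a tolerance $\tau>0$. For each $c\in\Theta$, choose a test $(N_c,D_c)$ of risk $\gamma$ for which $\E_c[N_c\wedge t]$ is within $\tau t$ of its infimum over all tests of risk $\gamma$. We call it the {\it local test} at $c$. We say that $c$ is {\it close} to $\theta$ if $h(c,\theta)\sqrt{2t}\le\tau$. Only countably many local tests will be used in any construction, so their selection raises no question of measurability.

\begin{lemma}\label{Llocal}
If $c$ is close to $\theta$, then
\[
\E_c[N_c\wedge t]\le n^*(\theta,\gamma)+2\tau t,\qquad \E_\theta[N_c\wedge t]\le n^*(\theta,\gamma)+3\tau t .
\]
\end{lemma}

\begin{proof}
For any test, $N\wedge t$ lies in $[0,t]$ and depends only on $t$ observations and the randomization. Its expectations under $c$ and $\theta$ therefore differ by at most $\tau t$. Thus the infimum of $\E_c[N\wedge t]$ is at most $n^*(\theta,\gamma)+\tau t$. This gives the first bound, and the same comparison applied to $N_c$ gives the second.
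\end{proof}

\begin{lemma}\label{Lrepeat}
For an exclusive problem with $m$ hypotheses, $n^*(\theta,3\delta^2)\le(3-1/m)\,n^*(\theta,\delta)$. Outside the indifference zone, the factor can be replaced by $2+2\delta$.
\end{lemma}

\begin{proof}
Take a test of risk $\delta$ with $\E_\theta N<\infty$ and run it twice in succession on fresh data. If the decisions agree, adopt that decision. Otherwise adopt the decision of a third run. No decision is wrong in the indifference zone. Elsewhere only one decision is correct, so an error requires two of the three runs to end wrongly. The new test therefore has risk $3\delta^2$. Its ASN at $\theta$ is $(3-\sum_ip_i^2)\,\E_\theta N$, where $p_i=P_\theta\{D=i\}$. Finally, $\sum_ip_i^2\ge1/m$, and $\sum_ip_i^2\ge(1-\delta)^2\ge1-2\delta$ outside the indifference zone.
\end{proof}

\section{Proof of Theorem \ref{Tadapt}}\label{Aadapt}

Put $\gamma=\delta/2$ and $\tau=1/64$. The test proceeds in rounds $j=0,1,\ldots$, which occupy consecutive blocks of observations of fixed lengths. Let
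\[
t_j=2^{j+5}n_0,\qquad \eta_j=\frac1{32(j+1)^2}.
\]
Round $j$ starts with a pilot sample, from which Lemma \ref{Lboost}, with $k=\lceil18bt_j/\tau^2\rceil$ and $\eta=\eta_j$, produces an estimate $c$. For the horizon $t_j$, this estimate is close to the true parameter with probability at least $1-\eta_j$. Call $c$ {\it usable} if its local test satisfies $P_c\{N_c>t_j\}\le1/16$. If $c$ is usable, run that test on the next $t_j$ observations, and stop with its decision if it reaches one. In all other cases, proceed to the next round after these $t_j$ observations.

We first bound the risk. Fix $\theta$, and let $a_j$ be the probability that round $j$ is reached and its estimate is both usable and close to $\theta$. Given such an estimate, the round fails to stop with probability at most $1/16+\tau=5/64$. The test stops at most once, so $\sum_ja_j\le64/59$. A local test is started in round $j$ with probability at most $a_j+\eta_j$. Since it uses fresh data, it then errs with probability at most $\gamma$. The total error probability is at most
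\[
\gamma\sum_j(a_j+\eta_j)\le\gamma\Big(\frac{64}{59}+\frac{\pi^2}{192}\Big)<\delta .
\]

We now bound the ASN. Assume $\bar n(\theta)<\infty$ and let $j_0=\lceil\log_2(\bar n(\theta)/n_0)\rceil$. If $j\ge j_0$ and $c$ is close to $\theta$, then Lemma \ref{Llocal} and Markov's inequality give $P_c\{N_c>t_j\}\le1/32+2\tau=1/16$, so $c$ is usable. Hence
\begin{equation}\label{rounds}
P_\theta\{\text{round $j$ does not stop}\mid\text{round $j$ is reached}\}\le\frac1{32}+\frac5{64}<\frac18\qquad(j\ge j_0).
\end{equation}
Rounds $0,\ldots,j$ use at most $Cb\,2^jn_0\ln(j+2)$ observations in all. It follows that
\[
\E_\theta N\le\sum_{i\ge0}8^{-i}\,Cb\,2^{j_0+i}n_0\ln(j_0+i+2)\le Cb\,\bar n(\theta)\ln(j_0+2).
\]
Since $\ln(j_0+2)\le C\ln\ln(16\bar n(\theta)/n_0)$, the theorem follows. \hfill$\Box$

\section{Proof of Theorem \ref{Tchar}}\label{Achar}

To deduce (II) from (I), apply Theorem \ref{Tadapt} with $n_0=\lceil\sup_{\theta\in T}n^*(\theta,\delta/2)\rceil$; there is nothing to prove if this is infinite. Clearly (II) implies (III) with $\gamma=1/16$. Now assume (III), put $L=\ln(1/\gamma)$, and fix $r\in(0,1]$.

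{\it Step 1: one point against all distant points.} For $c\in\Theta$, let $F_c=\{\theta:h(\theta,c)\ge r\}$. Consider the exclusive problem
\[
\Hy_0:\ \theta\notin F_c,\qquad \Hy_1:\ \theta\ne c .
\]
Given $\theta\in F_c$, accept $\Hy_1$ as soon as the likelihood ratio of $\theta$ to $c$ reaches $1/\gamma$. This test can err only under $c$, and it has risk $\gamma$ by Ville's inequality. Markov's inequality, applied to the square root of the inverse likelihood ratio, gives $P_\theta\{N>n\}\le e^{L/2-nr^2}$. Therefore
\[
n^*(\theta,\gamma)\le1+\frac{L/2+1}{r^2}\le\frac{2L}{r^2}\qquad(\theta\in F_c).
\]
Apply (III) with $T=F_c$, and put $u=\lceil16\Gamma L/r^2\rceil$. For the resulting test, Markov's inequality shows that the event $B_c=\{N\le u,\ D=1\}$ satisfies
\begin{equation}\label{identity}
P_c(B_c)\le\tfrac18,\qquad P_\theta(B_c)\ge\tfrac34\quad\text{for all }\theta\in F_c .
\end{equation}
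If $F_c$ is empty, take $B_c=\emptyset$.

{\it Step 2: verification.} Divide the observations into blocks of length $u$. Let a random walk start at $0$, and let it step down when $B_c$ occurs in a block and up otherwise. Stop when it reaches $\lceil L\rceil$. By (\ref{identity}), under any point of $F_c$ it ever stops with probability at most $3^{-\lceil L\rceil}\le\gamma$. If $h(\theta,c)\sqrt{2u}\le1/8$, then $P_\theta(B_c)\le1/4$. The drift under $\theta$ is then at least $1/2$, and the ASN is at most
\begin{equation}\label{verify}
2\lceil L\rceil u\le C\,\Gamma L^2/r^2 .
\end{equation}

{\it Step 3: estimation.} Let $\{c_i\}$ be a countable dense subset of $\Theta$, and consider the hypotheses $\Hy_i:h(\theta,c_i)<r$. Given $\theta$, choose $i$ with $h(\theta,c_i)\sqrt{2u}\le1/8$, and accept $\Hy_i$ when the walk for $c_i$ stops. This test has risk $\gamma$. Hence (\ref{verify}) bounds $n^*(\theta,\gamma)$ for every $\theta$. By (III) with $T=\Theta$, one test of risk $1/8$ has ASN at most $b/(8r^2)$ everywhere, where $b=C\,\Gamma^2L^2$.

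For $k\ge b$, choose $r=\sqrt{b/k}$. Let $\widehat\theta_k=c_D$ if this test stops by time $k$, and let $\widehat\theta_k$ be a fixed point otherwise. Then (\ref{est}) holds by Markov's inequality. For $k<b$, any estimator satisfies (\ref{est}) because $h\le1$. This proves (I).

It remains to treat (IV) and (V). Statement (III) implies (IV), and (V) implies (I) by the theorem of Le Cam and Birg\'e. Assume (IV) and the Kullback--Leibler condition. Steps 1 and 2 remain valid, since they use only exclusive problems with two hypotheses. Let $c_1,\ldots,c_M$, $M\ge2$, have pairwise distances at least $r$ and lie in a ball of radius $2r$. Regard them as simple hypotheses, with all other points indifferent. By Step 2, the quantity (\ref{verify}) bounds each $n^*(c_i,\gamma)$. By (IV) and truncation, the index $i$ can be identified with probability at least $3/4$ from $k\le C\,\Gamma^2L^2/r^2$ observations. Fano's inequality, with the center of the ball as the reference distribution, yields
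\[
\tfrac34\ln M\le\ln2+4kBr^2\le\ln2+CB\,\Gamma^2L^2 .
\]
This bound depends neither on $r$ nor on the ball. The balls of radius $r$ around a maximal such set of points cover the ball of radius $2r$, which proves (V). \hfill$\Box$

\section{Proof of Theorem \ref{Tfine}}\label{Afine}

We prove the bound with $1+18\eps$ in place of $1+\eps$; the theorem follows on replacing $\eps$ by $\eps/18$. Put $\gamma=\delta/(K\ln(2\nm))$ and $J=\lceil\log_2\nm\rceil$. We run two procedures simultaneously on the same observations.

{\it The coarse procedure} consists of the rounds of Appendix \ref{Aadapt}, with the present $\gamma$, with $n_0=1$, and with $\eta_j=1/32$ for all $j$. Rounds $0,\ldots,j$ now use at most $C_0b\,2^j$ observations, for an absolute constant $C_0\ge1$. Round $j$ is longer than $2^j$, so only rounds $0,\ldots,J$ can begin by time $\nm$. The bound (\ref{rounds}) still holds whenever $2^j\ge n^*(\theta,\gamma)$.

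{\it The fine procedure} consists of threads $j=0,\ldots,J$. Put
\[
H=\lceil4C_0^2b^2/\eps\rceil,\qquad \tau=\eta=\eps/H,\qquad g=\lceil8\ln(1/\eta)\rceil,\qquad t_j=H2^j .
\]
Let $k_*=0$ if $r_0=1$, and $k_*=\lceil9b/r_0^2\rceil$ otherwise. Thread $j$ uses the first $p_j=gk_j$ observations as a pilot sample, where $k_j=\max\{k_*,\lfloor\eps2^j/g\rfloor\}$. Lemma \ref{Lboost} gives a ball of radius
\[
R_j=\min\Big\{1,\ 3\sqrt{b/k_j}\Big\}\le r_0
\]
which contains the true parameter with probability at least $1-\eta$. If $k_j=0$, we take $R_j=1$ and the ball is $\Theta$. In every case $R_j\le3\sqrt{2bg/(\eps2^j)}$.

Cover this ball by balls of radius $\rho_j=\tau/\sqrt{2t_j}$. We have $R_j/\rho_j\le6\tau^{-1}\sqrt{bgH/\eps}$, and this bound does not depend on $j$. By repeated halving of the radius, at most $M=(2b/\eps)^{Cd}$ balls are needed. Starting from observation $p_j+1$, thread $j$ runs in parallel the local tests at their centers, with risk $\gamma$, horizon $t_j$ and tolerance $\tau$.

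Let $N_0$ be the first time at which a local test in either procedure stops, and adopt its decision, breaking ties in a fixed order. If none has stopped by time $\nm$, put $N_0=\nm$ and apply the fixed-sample test. The multistage test announces the same decision at the time $N$ obtained by rounding $N_0$ up to the grid (\ref{grid}).

Each local test uses data independent of the pilot sample that selected it. The union bound therefore shows that the error probability is at most
\[
(J+1)(M+1)\gamma+\delta/2 .
\]
Since $J+1\le3\ln(2\nm)$, this is at most $\delta$ when $K\ge6(M+1)$.

Now fix $\theta$ and write $n=n^*(\theta,\gamma)\ge1$. We may assume $n<\nm$. Choose $j\le J$ with $n\le2^j<2n$. We have
\begin{equation}\label{split}
N_0\le p_j+\big[(N_0-p_j)_+\wedge t_j\big]+(N_0-t_j)_+ .
\end{equation}
The first term is at most $2\eps n+gk_*$. With probability at least $1-\eta$, one of the centers in thread $j$ is close to $\theta$. By Lemma \ref{Llocal}, the second term therefore has expectation at most $n+(3\tau+\eta)t_j\le(1+8\eps)n$. For the third term, the coarse procedure and (\ref{rounds}) give
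\[
\E_\theta(N_0-t_j)_+\le\frac{\E_\theta N_0^2}{t_j}\le\frac1{H2^j}\sum_{i\ge0}8^{-i}\big(C_0b\,2^{j+i}\big)^2=\frac{2C_0^2b^2\,2^j}{H}\le\eps n .
\]
Combining these bounds with (\ref{split}), we obtain
\[
\E_\theta N\le(1+\eps)\big[(1+11\eps)n+gk_*\big]\le(1+18\eps)n+2gk_* .
\]
The last term is at most $A$. \hfill$\Box$

\section{Proof of Theorem \ref{Tsharp}}\label{Asharp}

The assumption of (I) says that $\delta/(K\ln(2\nm))\ge3\delta^2$. Thus (I) follows from Theorem \ref{Tfine} and Lemma \ref{Lrepeat}.

To show (II), fix an integer $U\ge3m/\eta$ and let $\delta\le1/(2U)$. Under every parameter, an observation is blank with probability $1-\delta$. Otherwise it is a {\it mark} $(i,u)$, with {\it type} $i\in\{0,\ldots,m-1\}$ and $u\in\{1,\ldots,U\}$. The parameters differ in the conditional distribution of the mark.

Hypothesis $\Hy_j$ has one point $\vartheta_j$ outside the indifference zone. Under $\vartheta_j$, each mark of type $i\ne j$ has probability $\delta/m$. The remaining probability, which is at least $1/2$, is spread evenly over the marks of type $j$. The indifference zone consists of points $\theta_k$, indexed by $k=(k_0,\ldots,k_{m-1})\in\{1,\ldots,U\}^m$. Under $\theta_k$, the mark is uniform on $\{(i,k_i):0\le i<m\}$. Thus $Q=m+U^m$.

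Consider the test that waits for the first mark, accepts $\Hy_i$ if this mark is $(i,k_i)$, and otherwise never stops. It has risk $\delta$, so $n^*(\theta_k,\delta)\le1/\delta$.

Now take any test of risk $\delta$. We may assume that its ASN is finite at every $\theta_k$. Let $\bar P$ be the average over $k$ of the laws of the whole sequence, with expectation $\bar\E$. Let $V$ be the number of marks seen up to time $N$, so that $\bar\E V=\delta\,\bar\E N$ by Wald's identity. Let $W=2$ if the first two marks of the sequence have the same type, and $W=3$ otherwise. Then $\bar\E W=3-1/m$.

On the event $\{V<W\}$, at most two marks have been seen, and their types are distinct. Hence there is an index $j\ne D$ such that at most one of these marks has a type other than $j$. Under $\bar P$, marks of distinct types each contribute a factor $1/(mU)$ to the likelihood. In the likelihood ratio of $\vartheta_j$ to $\bar P$, a mark of type $j$ thus contributes at least $m/2\ge1$, and a mark of another type contributes $U\delta\le1$. So this ratio is at least $U\delta$ at time $N$, and
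\[
\bar P\{V<W\}\le\sum_{j=0}^{m-1}\frac{P_{\vartheta_j}\{N<\infty,\ D\ne j\}}{U\delta}\le\frac mU .
\]
It follows that $\bar\E V\ge3-1/m-3m/U$. Some $\theta_k$ therefore has ASN at least $(3-1/m-\eta)/\delta$.

To show (III), let the marks be $0,1,\ldots,U$. Under the single point $\vartheta$ of $\Hy_0$, each nonzero mark has conditional probability $\delta$. Hypothesis $\Hy_1$ consists of $\theta_1,\ldots,\theta_U$, and under $\theta_k$ every mark equals $k$. Accepting $\Hy_1$ when the first mark is $k$ shows that $n^*(\theta_k,\delta)\le1/\delta$. Let $\bar P$ again be the average law. For any test of risk $\delta$, the same change of measure gives $\bar P\{V<2,\ D=1\}\le1/U$, while $\bar P\{D=0\}\le\delta$. Thus $\bar\E V\ge2(1-1/U-\delta)\ge2-\eta$ for large $U$ and small $\delta$.

In both examples, consider two points outside the indifference zone that belong to different hypotheses. The affinity of their mark distributions tends to $0$ with $\delta$, so $h^2\ge\delta/2$ for small $\delta$. Maximum likelihood among the points outside the indifference zone has error probability at most $Qe^{-n\delta/2}$ with $n$ observations. For $n=\lfloor\delta^{-2}\rfloor$ and small $\delta$, this is at most $\delta/2$. \hfill$\Box$

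\section{Proof of Theorem \ref{Tincl}}\label{Aincl}

Fix the true parameter $\theta$ and a sample size $n$, and write
\[
Z(\vartheta)=\frac{L_n(\vartheta)}{L_n(\theta)}=\prod_{\nu=1}^\kappa Z_\nu(\vartheta_\nu).
\]
The random functions $Z_\nu$ are independent, continuous and log-concave, and $Z_\nu(\theta_\nu)=1$. By continuity, a supremum over any set can be taken over a countable dense subset. For $t>\theta_\nu$, the event $\{Z_\nu(t)>x\}$ has probability at most $1/x$ and says that the $\nu$-th sample sum lies in an open upper half-line. These events are nested, so their union also has probability at most $1/x$. Treating $t<\theta_\nu$ in the same way, we recover the classical bound
\begin{equation}\label{chernoff}
P_\theta\Big\{\sup_tZ_\nu(t)>x\Big\}\le\frac2x .
\end{equation}

We need three lemmas. The first is a standard counting argument for monotone sets. We say that $y$ {\it dominates} $z$ if $y\ge z$ in every coordinate.

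\begin{lemma}\label{Lmono}
Let $Y\in\mathbb R^\kappa$ have independent coordinates, let $S\subset\mathbb R^\kappa$ be finite, and let $M\ge1$ be an integer. There is a set $F\subseteq S$ with $|F|\le M^\kappa$ such that, with probability at least $1-\kappa/M$, if $Y$ dominates a point of $S$ then it dominates a point of $F$.
\end{lemma}

\begin{proof}
Represent $Y$ as $q(V)$, where $V$ is uniform on $(0,1)^\kappa$ and $q$ applies the quantile functions coordinatewise. Let $G$ be the set of $v\in(0,1)^\kappa$ such that $q(v)$ dominates a point of $S$. This set is increasing. Divide $[0,1)^\kappa$ into $M^\kappa$ equal half-open cubes. For each cube whose lower corner $v$ lies in $G$, put into $F$ one point of $S$ dominated by $q(v)$.

The implication can fail only if $V$ lies in a cube that meets $G$ but whose lower corner is not in $G$. Each diagonal of cubes in the direction $(1,\ldots,1)$ contains at most one such cube, because the lower corners of all later cubes lie in $G$. There are at most $\kappa M^{\kappa-1}$ diagonals.
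\end{proof}

\begin{lemma}\label{Lnet}
Let $\lambda\ge e$, $\eta\in(0,1/2]$ and $H=(2\eta^{-1}\ln\lambda)^{C_\kappa}$. Every $S\subseteq\Theta$ has a nonrandom subset $F$ with $|F|\le H$ such that
\[
P_\theta\Big\{Z(\vartheta)>\frac1\lambda\text{ for some }\vartheta\in S,\quad Z(\vartheta)\le\frac1{H\lambda}\text{ for all }\vartheta\in F\Big\}\le\eta .
\]
\end{lemma}

\begin{proof}
By continuity and monotone convergence, we may replace $S$ by a finite subset at a cost of $\eta/3$ in probability. Put $B=6\kappa/\eta$. By (\ref{chernoff}), at a further cost of $\eta/3$, we may disregard the event that $\sup_tZ_\nu(t)>B$ for some $\nu$. Let
\[
J=\lceil\ln(\lambda B^\kappa)\rceil,\qquad M=\lceil3\kappa(2J)^\kappa/\eta\rceil .
\]
Divide $S$ among the $2^\kappa$ orthants with vertex $\theta$. We describe the construction for the part $S'$ whose points dominate $\theta$. The other parts are treated by reflection.

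By log-concavity, $W_\nu=\min\{1,Z_\nu\}$ is non-increasing to the right of $\theta_\nu$. For $j=(j_1,\ldots,j_\kappa)\in\{1,\ldots,J\}^\kappa$, define a random vector $Y_j$ as follows. Its $\nu$-th coordinate is the largest $\nu$-th coordinate $t$ of a point of $S'$ such that $W_\nu(t)>e^{-j_\nu}$, or $\theta_\nu-1$ if there is none. The coordinates of $Y_j$ are independent. Let $F_j\subseteq S'$ be given by Lemma \ref{Lmono}, and let $F$ be the union of these sets over all $j$ and all orthants. Then $|F|\le(2JM)^\kappa$, and the exceptional events have total probability at most $(2J)^\kappa\kappa/M\le\eta/3$.

Outside all the exceptional events, suppose that $Z(\vartheta)>1/\lambda$ for some $\vartheta\in S'$. Then $\prod_\nu W_\nu(\vartheta_\nu)>1/(\lambda B^\kappa)$. We can therefore choose $j\in\{1,\ldots,J\}^\kappa$ with $e^{-j_\nu}<W_\nu(\vartheta_\nu)\le e^{1-j_\nu}$ for all $\nu$. The vector $Y_j$ dominates $\vartheta$, and hence dominates some $\vartheta'\in F_j$. By monotonicity,
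\[
Z(\vartheta')\ge\prod_\nu W_\nu(\vartheta'_\nu)>\prod_\nu e^{-j_\nu}>\frac1{\lambda(eB)^\kappa}.
\]
Both $(2JM)^\kappa$ and $(eB)^\kappa$ are at most $H$ for a suitable $C_\kappa$.
\end{proof}

Let $S_i$ be the part of $\Theta_i$ outside the indifference zone. These sets are disjoint. Let $E_n$ be the event that $Z>1/\lambda$ at two points belonging to different sets $S_i$.

\begin{lemma}\label{Lpair}
There is a constant $c=c(\kappa)\ge1$ with the following property. For $\eta\in(0,1/2]$, put $H_\eta=(2\eta^{-1}\ln\lambda)^c$. There is a nonrandom set $F\subseteq\bigcup_iS_i$ with $|F|\le H_\eta$ such that, outside an event of $P_\theta$-probability at most $\eta$, the event $E_n$ implies that $Z>1/(H_\eta\lambda)$ at two points of $F$ belonging to different sets $S_i$.
\end{lemma}

\begin{proof}
Color the indices $i$ independently with two equally likely colors, and repeat this independently $g=\lceil\log_2(2/\eta)\rceil$ times. On $E_n$, the first pair of indices witnessing that event is separated by none of the colorings with probability $2^{-g}$. By Fubini's theorem, we can fix the colorings so that this failure has $P_\theta$-probability at most $\eta/2$. Apply Lemma \ref{Lnet}, with $\eta/(4g)$ in place of $\eta$, to the union of the sets $S_i$ in each of the $2g$ color classes. The union of the resulting sets has the required properties if $c$ is large enough.
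\end{proof}

We can now prove the theorem. By (\ref{chernoff}) and independence, $\sup_\Theta Z$ is stochastically no larger than $2^\kappa/(V_1\cdots V_\kappa)$, where the $V_\nu$ are independent and uniform on $(0,1)$. Hence
\[
P_\theta\{\theta\notin\Cf_n\}\le\frac{2^\kappa}\lambda\sum_{i=0}^{\kappa-1}\frac{(\ln\lambda)^i}{i!}\le\frac{e\,2^\kappa(\ln\lambda)^{\kappa-1}}\lambda\le\frac\delta{2s}.
\]
A wrong decision before the last stage requires $\theta\notin\Cf_{n_\ell}$ for some $\ell$. So the test has risk $\delta$.

If the test continues at a stage of size $n$, then $\Cf_n$ meets two of the sets $S_i$. Since $Z>1/\lambda$ on $\Cf_n$, the event $E_n$ occurs. Let $(N',D')$ be any test of risk $\gamma$ with $\mu=\E_\theta N'<\infty$. We derive two bounds from Lemma \ref{Lpair} and the inequality $P_\theta(G\cap\{Z(\vartheta)>1/x\})\le xP_\vartheta(G)$, valid for events $G$ determined by time $n$.

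First, if $N'\le n$, then $D'$ is a wrong decision for at least one of the two points in Lemma \ref{Lpair}. Summing over $F$, we obtain
\begin{equation}\label{near}
P_\theta\big(E_n\cap\{N'\le n\}\big)\le\eta+H_\eta^2\lambda\gamma\qquad(0<\eta\le1/2).
\end{equation}

Second, put $u=\lceil4\mu\rceil\le5\mu$, so that $P_\theta\{N'\le u\}\ge3/4$. At most one index $i$ has $P_\theta\{N'\le u,\ D'=i\}>1/2$. For any other $i$, the event $\{N'\le u,\ D'\ne i\}$ has probability at least $1/4$ under $\theta$ and at most $\gamma$ under each $\vartheta\in S_i$. Let $k\ge8$ and $n\ge ku$, and repeat the competing test on $k$ disjoint blocks of length $u$. Let $G$ be the event that at least $k/8$ of the repetitions give this outcome. Hoeffding's inequality gives $P_\theta(G^c)\le e^{-k/32}$. If $\lambda\gamma\le(2e)^{-8}$, then also $P_\vartheta(G)\le2^k\gamma^{k/8}\le e^{-k}/\lambda$. Hence
\[
P_\theta\{Z(\vartheta)>1/(H_\eta\lambda)\}\le e^{-k/32}+H_\eta e^{-k}\le2H_\eta e^{-k/32}.
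\]
At least one of the two points in Lemma \ref{Lpair} belongs to such a set $S_i$. Therefore $P_\theta(E_n)\le\eta+2H_\eta^2e^{-k/32}$. Put $a=1/(128c)$ and take $\eta=e^{-ak}$. For integers $k\ge1/a$ and $n\ge ku$, this yields
\begin{equation}\label{far}
P_\theta(E_n)\le3(2\ln\lambda)^{2c}e^{-ak}.
\end{equation}

Let $N''$ be $N'\wedge\nm$ rounded up to the grid (\ref{grid}), so that $\E_\theta N''\le(1+\eps)\mu$. For an integer $t$ with $1\le t<\nm$, let $n$ be the largest stage size not exceeding $t$. Then $n\ge t/3$, and $\{N''\le t<N\}\subseteq E_n\cap\{N'\le n\}$. Fix an integer $k_0\ge1/a$. Using (\ref{near}) for $t<3k_0u$ and (\ref{far}) for the other $t$, we get
\begin{align*}
\E_\theta(N-N'')_+&=\sum_tP_\theta\{N''\le t<N\}\\
&\le15\mu k_0\big(\eta+H_\eta^2\lambda\gamma\big)+45\mu(2\ln\lambda)^{2c}\sum_{k\ge k_0}e^{-ak}.
\end{align*}
Choose $k_0=\lceil C_\kappa\ln(2\eps^{-1}\ln\lambda)\rceil$ so that the second term is at most $\eps\mu/2$, and put $\eta=\eps/(60k_0)$. If the exponent in the definition of $\gamma$ is large enough, then $\lambda\gamma\le\min\{(2e)^{-8},\ \eta/H_\eta^2\}$, and the first term is also at most $\eps\mu/2$. Thus $\E_\theta N\le(1+2\eps)\mu$. Taking the infimum over the competing tests completes the proof. \hfill$\Box$

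\section{Proof of Theorem \ref{Tfail}}\label{Afail}

Put $t=\lfloor\log_2\frac1{8\delta}\rfloor$ and fix an integer $M\ge3t/\delta$. The parameters are the subsets $\theta$ of $\theta^\circ=\{1,\ldots,M\}$. To generate an observation under $\theta$, draw $x$ uniformly from $\theta^\circ$. Report $x$ if $x\in\theta$, and otherwise report a label naming $\theta$. Then $h^2(\theta,\theta^\circ)=1-|\theta|/M$, which is also the probability of a label. Estimate $\theta$ by the label if one is seen, and by $\theta^\circ$ otherwise. With $k$ observations, the squared error exceeds $2/k$ with probability at most $e^{-2}<1/4$. So (\ref{est}) holds with $b=2$.

For $R\subseteq\theta^\circ$ with $|R|\ge M/3$, consider the problem of testing
\[
S_R=\{\theta:|\theta\cap R|\le\delta|R|\}\quad\text{against}\quad\{\theta^\circ\},
\]
with all other points indifferent. Stop at the first observation that is a label or an element of $R$. Accept $S_R$ in the first case and $\theta^\circ$ in the second. Each observation stops this test with probability at least $|R|/M$, so its ASN is at most $3$. It never errs under $\theta^\circ$. Under $\theta\in S_R$, it errs with probability at most $|\theta\cap R|/|R|\le\delta$.

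Now let $R$ be a uniformly random subset of $\theta^\circ$, independent of observations $X=(X_1,\ldots,X_t)$ drawn under $\theta^\circ$. Put $\vartheta=(\theta^\circ\setminus R)\cup\{X_1,\ldots,X_t\}$. Given $X$ and $\vartheta$, there are at most $2^t$ possibilities for $R$. Therefore, for all $\theta$ and $x$,
\[
\Pr\{\vartheta=\theta,\ X=x\}\le2^{t-M}P_\theta\{X=x\}.
\]
Summing over $\theta$ and using the coverage assumption, we find that $\vartheta\notin\Cf_n$ for some $n\le t$ with probability at most $2^t\delta\le1/8$. Since $\Pr\{|R|\ge M/3\}\ge1/2$, there is a fixed $R$ with $|R|\ge M/3$ for which this probability is at most $1/4$.

For this $R$ we always have $\vartheta\in S_R$, because $|\vartheta\cap R|\le t\le\delta|R|$. The inclusion principle can stop by time $t$ only if some $\Cf_n$ with $n\le t$ omits $\vartheta$ or $\theta^\circ$. This has probability at most $1/4+\delta\le1/2$. Its ASN at $\theta^\circ$ is therefore at least $(t+1)/2\ge\frac12\log_2\frac1{8\delta}$. \hfill$\Box$

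\end{document}
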